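# Predictive stability filters for the unknown equilibria of controllers with fading memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** A predictive stability filter modifies the inputs proposed by a human or a learned controller so that a constrained system settles at a steady state chosen by the designer. We remove the need for this choice. We consider disturbed nonlinear systems with $m$ inputs and compact constraints for which such a filter is available uniformly over an $m$-dimensional box of setpoints. We construct one filter that, for every unknown continuous controller with fading memory, satisfies the constraints and, under vanishing disturbances, drives the loop to the controller's own set of equilibria, counting those where it is blocked at the boundary of the box. No bound on gain or delay is needed. If this set has finitely many components, each of nonzero fixed point index, then it is robustly asymptotically stable, and disturbances are forgotten within a window that can be made to grow arbitrarily slowly. Both statements are sharp among filters that converge for all controllers with this index property. For finitely many components, all in the interior of the box, the index condition is necessary, and no such filter forgets uniformly in time for all these controllers.

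**Keywords:** Safety Filters, Robust Stability, Shared Control, Fixed Point Index

## 1. Introduction

A predictive safety filter is placed between a plant and an arbitrary source of inputs, which we call the *proposer*. It enforces constraints without knowing what the proposer wants to achieve (Wabersich and Zeilinger, 2021). Didier et al. (2024) added a Lyapunov constraint and obtained robust asymptotic stability for arbitrary proposals. The price is that the filter must be told which steady state to stabilize.

Their motivating example shows why this matters. A driver who reacts late can make a car oscillate, and the filter should let the car settle in a lane. The lane and the position within it are, however, the driver's choice. A filter with a different target removes the oscillation and then opposes the driver forever. One would like a filter that settles where the driver is content, although neither that place nor the driver's dynamics are known.

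We show that such a filter exists whenever a box of setpoints, with one parameter per input, can be stabilized safely and uniformly. The proposer need only depend continuously on the past, with fading memory. We also determine which parts of the fixed-target guarantee any such filter must give up.

### 1.1 Related work and contribution

The filters of Didier et al. (2024), Milios et al. (2024) and Saccani et al. (2026) stabilize a given point or reference. Lishkova et al. (2026) stabilize a selected member of a given finite list. Closest in aim are Tatarenko and Bemporad (2026), whose filter stabilizes a steady state of the unfiltered loop when the plant is linear and the proposals solve a receding-horizon game. Here the plant is nonlinear and disturbed, and the proposer is unknown and has memory.

Washout filters and delayed feedback stabilize unknown equilibria locally (Hassouneh et al., 2004; Pyragas, 1992). Their gains must suit the linearization, and delayed feedback is subject to an odd-number limitation (Ushio, 1996). Low-gain integral control uses a contraction property of the steady-state map and a gain that is small relative to the dynamics (Simpson-Porco, 2021). We assume neither differentiability nor monotonicity.

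Our construction borrows several ideas. Holding a setpoint before measuring is standard in extremum seeking (Teel and Popović, 2001). With exact evaluations, the algorithm of Eaves (1972) approaches the fixed point set of any continuous map. Its path may return to a coarse grid arbitrarily late, which a stability estimate has to exclude. Labelling the components of sublevel sets by their degree comes from work on the robustness of roots (Edelsbrunner et al., 2011; Chazal et al., 2012). The removability of fixed points of index zero goes back to Hopf, see O'Neill (1953).

The contributions are as follows.

*i)* One filter is safe and convergent for all continuous proposers with fading memory. It is robustly asymptotically stable for the *regular* ones, whose equilibria form finitely many components of nonzero index (Theorem 11).

*ii)* No filter that converges for all regular proposers is robustly asymptotically stable for any further proposer with finitely many components, all interior (Theorem 12a).

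*iii)* For regular proposers, the time needed to follow a change of intention can be made to grow arbitrarily slowly with the running time. Every filter for which it stays bounded is driven into sustained oscillation by some regular proposer (Theorems 11d and 12b).

Section 2 states the problem and Section 3 gives the filter. The results are proved in Section 4. Section 5 covers the design and a lane keeping example.

### 1.2 Notation

We write $\|\cdot\|$ for the Euclidean norm and $\mathcal B(x,R)$ for a closed ball. For a signal $w$, let $\|w\|_{[s,t]}=\max_{s\le k\le t}\|w_k\|$. Disturbances are zero at negative times. The classes $\mathcal K_\infty$ and $\mathcal{KL}$ are as usual. We use the fact that a bounded nondecreasing function that tends to zero at zero lies below a $\mathcal K_\infty$ function.

## 2. Preliminaries

The plant is

$$x_{t+1}=f(x_t,u_t,w_t),\qquad x_t\in\mathbb R^{n_x},\ u_t\in\mathbb R^m,\ w_t\in\mathcal W, \tag{1}$$

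with $f$ continuous and $\mathcal W\ni0$ compact. The pair $z_t=(x_t,u_t)$ must stay in a compact set $\mathcal Z$. Let $D$ be the diameter of $\mathcal Z$ and $\mathcal X$ its projection onto the states. Setpoints lie in $\mathcal V=[0,1]^m$.

**Assumption 1 (Steady states).** There is a continuous map $\bar z=(\bar x,\bar u):\mathcal V\to\mathcal Z$ with $\bar x$ injective and $f(\bar x(v),\bar u(v),0)=\bar x(v)$.

By Tietze's theorem we can fix a continuous $q:\mathcal X\to\mathcal V$ with $q(\bar x(v))=v$.

**Assumption 2 (Setpoint filter).** There are a set $\mathcal X_0$ with $\bar x(\mathcal V)\subseteq\mathcal X_0\subseteq\mathcal X$, functions $\beta_0\in\mathcal{KL}$ and $\gamma_0\in\mathcal K_\infty$, and a causal rule that receives setpoints $r_t\in\mathcal V$ and proposals $p_t\in\mathbb R^m$ and selects $u_t$. Once started in $\mathcal X_0$, it ensures $z_t\in\mathcal Z$ for all setpoints, proposals and disturbances, and

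$$\|z_t-\bar z(v)\|\le\beta_0(\|x_s-\bar x(v)\|,t-s)+\gamma_0(\|w\|_{[s,t]})\quad\text{if } r_s=\dots=r_t=v. \tag{2}$$

Section 5 obtains this rule from fixed-target stability filters. Since $x_t$ does not depend on $r_t$, the bound (2) holds for $\|x_t-\bar x(v)\|$ even if $r_t\ne v$.

The *history* $h_t=(x_t,z_{t-1},z_{t-2},\dots)$ lies in $\mathcal H=\mathcal X\times\mathcal Z\times\mathcal Z\times\cdots$. For $h=(x,z^1,z^2,\dots)$ we use the metric

$$d(h,\tilde h)=\|x-\tilde x\|+\sum_{i\ge1}2^{-i}\|z^i-\tilde z^i\|,$$

which induces the product topology and makes $\mathcal H$ compact. The constant history at $v$ is $\bar h(v)=(\bar x(v),\bar z(v),\bar z(v),\dots)$.

**Definition 3 (Proposer and filter).** A *proposer* is a continuous map $\Pi:\mathcal H\to\mathbb R^m$. It proposes $p_t=\Pi(h_t)+\nu_t$, where $\nu_t$ is unmeasured noise. A *filter* selects $u_t$ from $x_0,\dots,x_t$, $p_0,\dots,p_t$ and $w_0,\dots,w_{t-1}$, and ensures $z_t\in\mathcal Z$ whenever $x_0\in\mathcal X_0$.

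Continuity on $\mathcal H$ is the fading memory property of Boyd and Chua (1985). It covers continuous feedback of finitely many delayed samples, stable linear dynamics and contracting recurrent networks. A *trajectory* is any closed-loop solution from an initial history with $x_0\in\mathcal X_0$. We set $\delta_t=\|w_t\|+\|\nu_t\|$.

Fix an invertible $m\times m$ matrix $M$, which translates input directions into setpoint directions, and let $P$ be the projection onto $\mathcal V$. Define

$$\pi(v)=\Pi(\bar h(v)),\qquad g(v)=M(\pi(v)-\bar u(v)),\qquad \Phi(v)=P(v+g(v)),$$

and the residual $\rho(v)=\|\Phi(v)-v\|$. The set of *equilibria* is $\mathcal E=\{\rho=0\}$. It is nonempty by Brouwer's theorem.

If $g(v)=0$, the proposer asks for exactly the steady-state input, so $\bar h(v)$ is a rest point of the unfiltered loop. All equilibria in the interior of $\mathcal V$ are of this kind. At any other equilibrium, $g(v)$ is a nonzero outward normal of $\mathcal V$, and we call $v$ *blocked*. We measure progress by

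$$d_t=\operatorname{dist}(h_t,\bar h(\mathcal E)),\qquad e_t=\operatorname{dist}(z_t,\bar z(\mathcal E)).$$

We need the fixed point index (Amann, 1976, Section 11). Let $\Psi:\mathcal V\to\mathcal V$ be continuous, and let $O\subseteq\mathcal V$ be relatively open with no fixed point on its relative boundary. The integer $\operatorname{ind}(\Psi,O)$ has the following properties.

- It equals $1$ for $O=\mathcal V$, and it equals $0$ if $O$ contains no fixed point.
- It equals the sum of the indices of finitely many disjoint open subsets that cover the fixed points in $O$.
- It is constant along homotopies without fixed points on the boundary of $O$.

If $\mathcal E$ has finitely many connected components, the index of a component is $\operatorname{ind}(\Phi,O)$ for a small neighborhood $O$ of it.

**Definition 4 (Regular proposer).** A proposer is *regular* if $\mathcal E$ has finitely many connected components and each has nonzero index.

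An interior zero of a continuously differentiable $g$ with invertible Jacobian has index $\pm1$. Both signs are allowed, as are continua of equilibria.

## 3. Stability filter for unknown equilibria

The filter learns about $\Phi$ through the *readings*

$$y_t(v)=P\big(v+M(p_t-\bar u(v))\big).$$

A reading is close to $\Phi(v)$ once the setpoint $v$ has been held for long enough, but the filter never knows how long is enough. It therefore works in *stages*, with increasingly fine grids and long holds.

A stage of *level* $j\ge1$ uses the standard (Kuhn) triangulation of $\mathcal V$ with vertices in $2^{-j}\mathbb Z^m$. Its simplices have diameter $\sqrt m\,2^{-j}$. To *visit* a vertex $a$ means to run the setpoint filter with $r_t=a$ for $2j^2+1$ steps. The last reading of the first visit to $a$ in the stage is stored as $\hat\Phi(a)$. We extend $\hat\Phi$ affinely over simplices and put $\hat\rho(v)=\|\hat\Phi(v)-v\|$.

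A *$\theta$-basin* is a connected component $C$ of $\{\hat\rho<\theta\}$. It is relatively open and $\hat\rho=\theta$ on its boundary, so its index $\operatorname{ind}(\hat\Phi,C)$ is defined.

**Algorithm 1** (Stage of level $j$ with starting point $c$)

1. Visit the vertices of a simplex containing $c$.
2. Go through the multiples $\theta$ of $2^{-j}$ with $\theta>\hat\rho(c)$ in increasing order. For each, visit the vertices of all simplices that meet the $\theta$-basin containing $c$. Stop when this basin has nonzero index. The final $\theta$ is the *height* of the stage.
3. Lower $\theta$ to $2^{-j}$ in steps of $2^{-j}$, each time selecting a basin of nonzero index inside the previous one.
4. Select a fixed point $c^+$ of $\hat\Phi$ in the last basin, and move to a vertex of a simplex containing $c^+$.

The stage is well defined. Step 2 stops at the latest when $\theta>\sqrt m$, because the basin is then $\mathcal V$. Step 3 is possible by additivity of the index, and Step 4 because the last index is nonzero.

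Within one simplex, $\{\hat\rho<\theta\}$ is convex. The simplices in Step 2 are therefore found by depth-first search, passing to a neighbor whenever the common face meets $\{\hat\rho<\theta\}$. This test and the index depend only on readings already taken. All moves follow edges of these simplices and visit each vertex on the way.

Up to a factor depending on $m$, the number of visits is at most the number of thresholds tried times the number of simplices meeting the final basin of Step 2. Hence a stage lasts at most $S(j)=C_mj^22^{(m+1)j}$ steps, where $C_m$ depends only on $m$.

For the online algorithm, fix positive tolerances $b_t\to0$, constants $a_w\ge0$ and $\lambda_w\in(0,1)$, and a nondecreasing unbounded function $\ell:\mathbb N\to\{1,2,\dots\}$. With $q_t=q(x_t)$, a proposal *passes* if

$$(x_t,p_t)\in\mathcal Z,\qquad f(x_t,p_t,\mathcal W)\subseteq\mathcal X_0, \tag{3a}$$

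$$q_t+M(p_t-\bar u(q_t))\in\mathcal V, \tag{3b}$$

$$\|(x_t,p_t)-\bar z(q_t)\|\le b_t+a_w\sum_{s<t}\lambda_w^{t-1-s}\|w_s\|. \tag{3c}$$

These conditions say that the proposal is safe, that it asks for an admissible setpoint, and that the loop is settling somewhere. For $a_w=0$ they need no measurement of $w$.

**Algorithm 2** (Online filter)

1. *Pass.* Apply $u_t=p_t$ while (3) holds. Let $t_1\le\infty$ be the first time it fails, and put $c_0=q(x_{t_1})$.
2. *Hold.* From $t_1$, run the setpoint filter. Use $r_t=c_0$ while $\|y_t(c_0)-c_0\|\le b_t$. Let $t_2\in[t_1,\infty]$ be the first time this fails.
3. *Search.* From $t_2$, run stages $n=0,1,\dots$ consecutively. Stage $n$ begins at time $s_n$, starts from $c_n$ and returns $c_{n+1}$. The levels are $j_0=\ell(s_0)$ and $j_n=\min\{j_{n-1}+1,\ell(s_n)\}$.

**Remark 5.** No parameter depends on $\Pi$, and all free choices may be made arbitrarily. The worst-case length of a stage is exponential in $m$, as is the worst-case cost of finding approximate fixed points from function values (Hirsch et al., 1989). Corollary 14 gives conditions under which late stages are short.

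## 4. Main theoretical results

**Definition 6.** For a given proposer, we say that a filter

- is *convergent* if $d_t\to0$ on every trajectory with $\delta\equiv0$;
- is *robustly asymptotically stable* if there are $\beta\in\mathcal{KL}$ and $\gamma\in\mathcal K_\infty$ such that all trajectories satisfy $d_t\le\beta(d_0,t)+\gamma(\|\delta\|_{[0,t]})$;
- *forgets within* $H:\mathbb N\to\mathbb N$ if there is $\alpha\in\mathcal K_\infty$ such that all trajectories satisfy $d_t\le\alpha(\frac1{1+t})+\alpha(\|\delta\|_{[t-H(t),t]})$;
- *forgets uniformly* if for every $\varepsilon>0$ there are $T\ge1$ and $\bar\delta>0$ such that $t\ge T$ and $\|\delta\|_{[t-T,t]}\le\bar\delta$ imply $d_t\le\varepsilon$.

Forgetting covers changes of intention, since any earlier behavior of the proposer can be absorbed into $\nu$. A robust stability estimate that holds from every starting time, as in Didier et al. (2024), implies uniform forgetting.

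We first bound the reading errors. Fix a proposer, and let $\omega$ and $\omega_\Phi$ be the moduli of continuity of $\Pi$ and $\Phi$. Suppose that the setpoint equals $v$ on $[t-2k,t]$ and that $\delta\le\bar\delta$ there. Applying (2) to $z_{t-k},\dots,z_t$ gives

$$\|y_t(v)-\Phi(v)\|\le\sigma(k,\bar\delta):=\|M\|\Big(\omega\big(2\beta_0(D,k)+2\gamma_0(\bar\delta)+2^{-k}D\big)+\bar\delta\Big), \tag{4}$$

and $\sigma(k,\bar\delta)\to0$ as $(k,\bar\delta)\to(\infty,0)$.

For the analysis, set $\hat\Phi=\Phi$ at the vertices that a stage does not visit. This defines $\hat\Phi$ on all of $\mathcal V$ without affecting the stage. If $\delta\le\bar\delta$ during stage $n$, its *error* satisfies

$$\varepsilon_n:=\max_{\mathcal V}\|\hat\Phi-\Phi\|\le\sigma(j_n^2,\bar\delta)+\omega_\Phi(\sqrt m\,2^{-j_n}). \tag{5}$$

Let $\theta_n$ be the height of stage $n$. The key fact is that accurate stages cannot make large excursions repeatedly, however degenerate $\Phi$ is.

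**Proposition 7.** For every $\eta>0$ there are $J$ and $\bar\varepsilon>0$ with the following properties. Call a stage *accurate* if its level is at least $J$ and its error is at most $\bar\varepsilon$.

(a) Among consecutive accurate stages, at most one has height greater than $\eta$.

(b) If $\Pi$ is regular, every accurate stage whose starting point satisfies $\rho(c)\le\bar\varepsilon$ has height at most $\eta$.

*Proof.* Let $L=\{\rho\le\eta/4\}$. For $s\in(\eta/2,\eta)$, count the components of $\{\rho<s\}$ that meet $L$. The count is finite because $L$ is compact, and it is nonincreasing in $s$. It is therefore constant on some interval $[s',s'']$ with $s'<s''$.

Let $A_k$ and $B_k$ be these components for $s'$ and $s''$. Since their numbers agree, we can label them so that $A_k\subseteq B_k$, and then

$$L_k:=L\cap A_k=L\cap B_k.$$

The sets $L_k$ are compact and partition $L$. Put $i_k=\operatorname{ind}(\Phi,B_k)$. Choose a dyadic rational $\theta^*\in(s',s'')$, an integer $J$ with $2^J\theta^*\in\mathbb N$, and

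$$0<\bar\varepsilon<\min\{\eta/4,\ \theta^*-s',\ s''-\theta^*\}.$$

In an accurate stage, $\{\rho<s'\}\subseteq\{\hat\rho<\theta^*\}\subseteq\{\rho<s''\}$. Hence for each $k$ there is a $\theta^*$-basin $C_k$ with $A_k\subseteq C_k\subseteq B_k$. On its boundary $\hat\rho=\theta^*>\bar\varepsilon$, so the linear homotopy from $\hat\Phi$ to $\Phi$ has no fixed point there. Moreover, $\mathcal E\cap B_k\subseteq L_k\subseteq C_k$. Thus

$$\operatorname{ind}(\hat\Phi,C_k)=\operatorname{ind}(\Phi,C_k)=i_k .$$

The output of the stage satisfies $\rho(c^+)\le\bar\varepsilon$, so $c^+\in L$. We draw two conclusions.

- If the height is at least $\theta^*$, then the $\theta^*$-basin containing $c^+$ has nonzero index by Steps 2 and 3. Hence $c^+\in L_k$ for some $k$ with $i_k\ne0$.
- If $c\in L_k$ and $i_k\ne0$, then Step 2 stops at $\theta^*$ at the latest. Hence $c^+\in C_k\cap L=L_k$.

After one stage of height greater than $\eta$, all following accurate stages thus have height at most $\theta^*$. This proves (a).

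For (b), choose disjoint open neighborhoods of the components of $\mathcal E$. It suffices to treat $\eta$ so small that $\{\rho<\eta\}$ lies in their union. Each $B_k$ that meets $\mathcal E$ then contains exactly one component of $\mathcal E$, so $i_k\ne0$. Decrease $\bar\varepsilon$ below the positive minimum of $\rho$ on the remaining sets $L_k$. Now $\rho(c)\le\bar\varepsilon$ implies $c\in L_k$ with $i_k\ne0$, and the second conclusion applies. ∎

The next three propositions transfer this to the closed loop. Each concerns a *sequence of trajectories* of Algorithm 2 with the same proposer, where every trajectory carries a marked time $\tau$. Limits are taken along this sequence, whose index is suppressed. To show that a quantity tends to zero, we may pass to subsequences.

Call the sequence *quiet* if $\tau\to\infty$ and $\|\delta\|_{[\tau-k,\tau]}\to0$ for every fixed $k$. Moving the marks back by a bounded amount preserves this property. By compactness, $\rho(v)\to0$ implies $\operatorname{dist}(v,\mathcal E)\to0$.

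**Proposition 8.** Let the sequence be quiet, with $\operatorname{dist}(z_{\tau-k},\bar z(\mathcal V))\to0$ for every fixed $k\ge1$. Then every limit point of $h_\tau$ has the form $\bar h(v)$. If $e_{\tau-k}\to0$ for every fixed $k\ge1$, then $d_\tau\to0$.

*Proof.* A limit point has the form $(x,\bar z(v_1),\bar z(v_2),\dots)$. Taking limits in (1) gives $x=\bar x(v_1)$ and $\bar x(v_k)=\bar x(v_{k+1})$. All $v_k$ coincide by injectivity. Under the second hypothesis they lie in $\mathcal E$. ∎

**Proposition 9.** Let the sequence be quiet.

(a) If $\tau<t_2$, then $e_\tau\to0$.

(b) If $t_1\le\tau\le t_2$, then $\rho(c_0)\to0$ and $x_\tau-\bar x(c_0)\to0$.

*Proof.* We distinguish three cases.

*Case I: $\tau\le t_1$.* For fixed $k\ge1$, condition (3c) holds at $\tau-k$, and its right side tends to zero because the sequence is quiet and $\mathcal W$ is bounded. By Proposition 8 we may assume $h_\tau\to\bar h(v)$, and then also $h_{\tau-1}\to\bar h(v)$. From $u_{\tau-1}=p_{\tau-1}$ we get $\bar u(v)=\pi(v)$. Hence $v\in\mathcal E$, $q(x_\tau)\to v$ and $(x_\tau,p_\tau)\to\bar z(v)$. This proves (a) for $\tau<t_1$ and (b) for $\tau=t_1$.

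*Case II: $\tau-t_1\ge0$ is bounded.* Case I at time $t_1$ gives $\rho(c_0)\to0$ and $x_{t_1}-\bar x(c_0)\to0$. Both claims follow from (2) with $s=t_1$.

*Case III: $\tau-t_1\to\infty$.* Apply (2) with $s=\tau-k$ and arbitrarily large fixed $k$. This gives $x_\tau-\bar x(c_0)\to0$, and $z_\tau-\bar z(c_0)\to0$ if $\tau<t_2$. Likewise, (4) gives $y_{\tau-1}(c_0)-\Phi(c_0)\to0$. Since $\|y_{\tau-1}(c_0)-c_0\|\le b_{\tau-1}\to0$, we have $\rho(c_0)\to0$. ∎

**Proposition 10.** Let $\tau\to\infty$, let $\tau$ lie in stage $n$, and put $s=s_{\max\{n-1,0\}}$. Suppose that $\|\delta\|_{[s-k,\tau]}\to0$ for every fixed $k$. Then $j_n\to\infty$ and $\rho(c_n)\to0$. If also $\theta_n+\varepsilon_n\to0$, then $e_\tau\to0$.

*Proof.* The levels are nondecreasing along a trajectory. Suppose $j_n\le J$, and let $t^*$ be the first time with $\ell(t^*)>J$. Stage $0$ begins before $t^*$. Each stage up to $n$ that begins at or after $t^*$ raises the level by one. Hence $\tau\le t^*+(J+1)S(J)$. This proves $j_n\to\infty$, whatever the disturbances are.

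If $n\ge1$, then $j_{n-1}\ge j_n-1$, and (5) gives $\rho(c_n)\le\varepsilon_{n-1}\to0$. If $n=0$, then $\ell(t_2)=j_0\to\infty$, so $t_2\to\infty$ and Proposition 9(b) applies at time $t_2$.

Let the visit containing $\tau$ begin at time $s'$. Let $a$ be the vertex of the preceding visit, or $a=c_0$ if there is none. Then $x_{s'}-\bar x(a)\to0$, by (2) and the length of that visit, or by Proposition 9(b). Also $\|r_\tau-a\|\le4\sqrt m\,2^{-j_n}\to0$. Applying (2) from time $s'$ gives $z_\tau-\bar z(r_\tau)\to0$.

Finally, $r_\tau$ is within $\sqrt m\,2^{-j_n}$ of a point where $\rho<\theta_n+\varepsilon_n$. The last hypothesis therefore gives $\rho(r_\tau)\to0$, and so $e_\tau\to0$. ∎

**Theorem 11 (Stability without a target).** Let Assumptions 1 and 2 hold. Algorithm 2 satisfies the constraints for all proposals and all disturbances in $\mathcal W$, and it changes no proposal before (3) first fails. For every proposer, the following hold.

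(a) There is $\gamma\in\mathcal K_\infty$ with $\limsup_t d_t\le\gamma(\limsup_t\delta_t)$ on all trajectories. If $\delta_t\to0$, then $h_t$ approaches $\bar h(\mathcal E')$ for a single component $\mathcal E'$ of $\mathcal E$.

(b) If no equilibrium is blocked, then $\|u_t-p_t\|\le2d_{t+1}+\omega(2d_{t+1})+\|\nu_t\|$. In particular, the intervention tends to zero if $\delta_t\to0$.

(c) If $\Pi$ is regular, the filter is robustly asymptotically stable.

(d) If $\Pi$ is regular, the filter forgets within every $H$ that satisfies $H(t)-2S(\ell(t))\to\infty$. For any prescribed $H$ with $H(t)\to\infty$, this holds for a suitable $\ell$ independent of $\Pi$.

The comparison functions depend on the proposer.

*Proof.* Condition (3a) gives $z_t\in\mathcal Z$ before $t_1$ and $x_{t_1}\in\mathcal X_0$. Assumption 2 applies from then on.

*(a)* Take a sequence of trajectories with $\limsup_t\delta_t\to0$. On each we can mark an arbitrarily late time $\tau$ at which $e_\tau$ is arbitrarily close to $\limsup_te_t$. Sufficiently late marks make the sequence quiet. If $t_2=\infty$, Proposition 9(a) gives $e_\tau\to0$.

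If $t_2<\infty$, the levels tend to infinity along each trajectory. By (5), $\limsup_n\varepsilon_n\to0$, and Proposition 7(a) then gives $\limsup_n\theta_n\to0$. Sufficiently late marks thus satisfy all hypotheses of Proposition 10, and again $e_\tau\to0$.

Hence $\limsup_te_t\to0$. Now mark late times at which $d_\tau$ is close to $\limsup_td_t$. Proposition 8 gives $\limsup_td_t\to0$. The supremum of $\limsup_td_t$ over all trajectories with $\limsup_t\delta_t\le r$ is therefore a bounded nondecreasing function of $r$ that tends to zero at zero. This yields $\gamma$.

Let $v_t\in\mathcal E$ attain the distance $d_t$. Since $x_t$ appears in both $h_t$ and $h_{t+1}$,

$$\|\bar x(v_{t+1})-\bar x(v_t)\|\le d_t+2d_{t+1}. \tag{6}$$

If $\delta_t\to0$, it follows that $v_{t+1}-v_t\to0$. The set of limit points of $v_t$ is then connected.

*(b)* With $v=v_{t+1}$, both $\|u_t-\bar u(v)\|$ and $d(h_t,\bar h(v))$ are at most $2d_{t+1}$. The bound follows from $\pi(v)=\bar u(v)$.

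*(d)* We claim that

$$\tau\to\infty\ \text{ and }\ \|\delta\|_{[\tau-H(\tau),\tau]}\to0\quad\Longrightarrow\quad d_\tau\to0. \tag{7}$$

By causality we may set $\delta_t=0$ for $t>\tau$. Fix $k\ge1$. If $\tau-k<t_2$, then $e_{\tau-k}\to0$ by Proposition 9(a). Otherwise $\tau-k$ lies in some stage $n$. All stages up to $n$ have level at most $\ell(\tau)$, so

$$s_{\max\{n-1,0\}}\ge\tau-k-2S(\ell(\tau)).$$

Proposition 10 thus applies at $\tau-k$ and gives $j_n\to\infty$ and $\rho(c_n)\to0$. By (5), $\varepsilon_n\to0$. By Proposition 7(b), $\theta_n\to0$. Hence $e_{\tau-k}\to0$, and Proposition 8 proves (7).

By (7), the supremum of $d_t$ over all trajectories and times with $1/(1+t)\le r$ and $\|\delta\|_{[t-H(t),t]}\le r$ tends to zero with $r$. This yields $\alpha$. For a prescribed $H$, take $\ell(t)$ to be the largest $j$ with $4S(j)\le\inf_{s\ge t}H(s)$, or $1$ if there is none.

*(c)* We first show that

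$$\tau\ \text{fixed},\quad d_0\to0,\quad\|\delta\|_{[0,\tau]}\to0\quad\Longrightarrow\quad d_\tau\to0. \tag{8}$$

We may assume that $h_0\to\bar h(v)$ with $v\in\mathcal E$ and that $\min\{t_1,\tau\}$ is constant. We prove by induction on $t\le\tau$ that $h_t\to\bar h(v)$ and that $t\le t_2$ eventually. Suppose this holds up to some $t<\tau$. Then $q(x_t)\to v$ and $p_t\to\pi(v)$.

If $t<t_1$, the limit of (3b) gives $v+g(v)\in\mathcal V$. Since $\Phi(v)=v$, this forces $g(v)=0$, so $z_t\to\bar z(v)$.

If $t\ge t_1$, then $c_0\to v$ and $y_t(c_0)-c_0\to\Phi(v)-v=0$. As $b_t>0$, eventually $t<t_2$. Then (2) with $s=t_1$ gives $z_t\to\bar z(v)$.

In both cases $h_{t+1}\to\bar h(v)$ and eventually $t+1\le t_2$. This proves (8).

Let $G(r)$ be the supremum of $d_t$ over all trajectories and times with

$$\min\{d_0,1/(1+t)\}\le r,\qquad\|\delta\|_{[0,t]}\le r.$$

Consider a sequence of such trajectories and times with $r\to0$. Along a subsequence, either $t\to\infty$, or $t$ is constant and $d_0\to0$. In the first case use (7) with any admissible $H$, and in the second use (8). Thus $G(r)\to0$, and $G\le\alpha$ for some $\alpha\in\mathcal K_\infty$. Since $\min\{a,b\}\le\sqrt{ab}$,

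$$d_t\le\alpha\Big(\sqrt{d_0/(1+t)}\Big)+\alpha(\|\delta\|_{[0,t]}).\qquad∎$$

We next show that the index condition and the growing window are features of the problem itself. For $a\in\mathcal V$, define the memoryless proposer

$$\Pi_a(h)=\bar u(q(x))+M^{-1}(a-q(x)).$$

It has $\Phi\equiv a$, so it is regular with $\mathcal E=\{a\}$.

**Theorem 12 (Necessity).** Let Assumptions 1 and 2 hold, and consider any filter that is convergent for every regular proposer.

(a) Let $\Pi$ be a proposer for which $\mathcal E$ has finitely many components and lies in the interior of $\mathcal V$. If $\Pi$ is not regular, the filter is not robustly asymptotically stable for $\Pi$.

(b) There is $a\in\mathcal V$ such that the filter does not forget uniformly for $\Pi_a$.

*Proof of (a).* Let $\mathcal E_0$ be the union of the components of index zero, and let $\mathcal E_1=\mathcal E\setminus\mathcal E_0$. Both are nonempty, the latter because the indices sum to $1$. Let $\Delta>0$ be the distance between $\bar x(\mathcal E_0)$ and $\bar x(\mathcal E_1)$. Suppose that robust asymptotic stability holds with gain $\gamma$, and choose $\bar\delta>0$ with $3\gamma(\bar\delta)<\Delta$.

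Surround each component of $\mathcal E_0$ by a compact connected neighborhood $N\subset\operatorname{int}\mathcal V$ with smooth boundary. Take these sets disjoint from each other and from $\mathcal E_1$, and so small that

$$v+g(v)\in\mathcal V,\qquad\|g(v)\|\le\bar\delta/(2\|M^{-1}\|)\qquad\text{for }v\in N.$$

On $N$ we have $v-\Phi(v)=-g(v)$, so the map $g/\|g\|:\partial N\to S^{m-1}$ has degree zero.

Hopf's extension theorem states that a continuous map of degree zero from the boundary of a compact connected oriented $m$-manifold to $S^{m-1}$ extends over the manifold (Hirsch, 1976, Chapter 5). For $m=1$ this only says that $g$ has the same sign at both ends of the interval $N$. Multiply such an extension by a positive continuous extension of $\|g\|$ from $\partial N$ with the same maximum.

We obtain a continuous $\tilde g$ that equals $g$ outside the sets $N$, has no zero in them, and satisfies $\|M^{-1}(\tilde g-g)\|\le\bar\delta$. The proposer

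$$\tilde\Pi(h)=\Pi(h)+M^{-1}(\tilde g-g)(q(x))$$

has equilibrium set $\mathcal E_1$ with unchanged indices, so it is regular.

Run the filter with $\tilde\Pi$ and no disturbances from $h_0\in\bar h(\mathcal E_0)$. By convergence, $x_t$ approaches $\bar x(\mathcal E_1)$. The same run is a trajectory of $\Pi$ with $d_0=0$ and $\|\nu_t\|\le\bar\delta$, so $d_t<\Delta/3$ for all $t$. Inequality (6) holds for any filter, and it shows that $v_t$ never leaves $\mathcal E_0$. Hence $x_t$ stays at distance at least $2\Delta/3$ from $\bar x(\mathcal E_1)$, a contradiction.

*Proof of (b).* Suppose the filter forgets uniformly for every $\Pi_a$. Let $o$ be the center of $\mathcal V$ and $\mathbf e$ the first unit vector. Put $a(s)=o+s\mathbf e$ for $|s|\le\frac12$, put $\psi(x)=\mathbf e^\top(q(x)-o)$, and let $\varepsilon=1/100$.

We first show that the filter tracks slowly moving intentions. There are $T$ and $\kappa>0$ such that

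$$|\psi(x_t)-\zeta_t|\le\varepsilon\quad\text{for }t\ge T \tag{9}$$

whenever $w\equiv0$ and $p_t=\Pi_{a(\zeta_t)}(h_t)$ with $|\zeta_t|\le\frac12$ and $|\zeta_{t+1}-\zeta_t|\le\kappa$.

Indeed, for each $s$ such a run is a trajectory of $\Pi_{a(s)}$ with $\nu_t=(\zeta_t-s)M^{-1}\mathbf e$. Uniform forgetting gives $T_s$ and $R_s\in(0,\varepsilon/2]$ such that $|\psi(x_t)-s|\le\varepsilon/2$ if $t\ge T_s$ and $|\zeta-s|\le R_s$ on $[t-T_s,t]$. Cover $[-\frac12,\frac12]$ by finitely many intervals with centers $s$ and radii $R_s/2$. Then (9) holds with $T=\max T_s$ and $\kappa=\min R_s/(2T)$.

We now build a slow proposer that exploits (9). For small $\mu>0$, define

$$F=\begin{bmatrix}0&1\\-1&-1\end{bmatrix},\qquad \Gamma=\begin{bmatrix}0\\2\end{bmatrix},\qquad \xi(h)=\mu\sum_{i\ge1}(I+\mu F)^{i-1}\Gamma\psi(x^i),$$

where $x^i$ is the state part of $z^i$. Since $F$ is Hurwitz, there are $C,c>0$ with $\|(I+\mu F)^i\|\le C(1-c\mu)^i$ for all small $\mu$. Thus $\xi$ is continuous on $\mathcal H$ and bounded uniformly in $\mu$. Along a trajectory, $\xi_t=\xi(h_t)$ satisfies

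$$\xi_{t+1}=\xi_t+\mu\big(F\xi_t+\Gamma\psi(x_t)\big),$$

so its increments are $O(\mu)$.

Let $\zeta(h)$ be the second entry of $\xi(h)$, clipped to $[-\frac12,\frac12]$, and set $\Pi(h)=\Pi_{a(\zeta(h))}(h)$. On constant histories $\xi=(2\psi,0)$ and $\zeta=0$. Hence $\Pi$ is regular with $\mathcal E=\{o\}$. Start it without disturbances from $\bar h(a(\frac12))$, where $\xi_0=(1,0)$.

For $\xi=(\xi',\xi'')$, consider the convex function

$$U(\xi)=3\xi'^2-2\xi'\xi''+2\xi''^2,\qquad\|\xi\|^2\le U(\xi)\le4\|\xi\|^2.$$

We have $U(\xi_0)=3$. Take $\mu$ so small that (9) applies, that $U(\xi_T)\ge\frac18$, and that $U(\xi_t)$ changes by at most $\frac18$ per step.

Let $t\ge T$ and $\frac18\le U(\xi_t)\le\frac14$. Then $\frac1{32}\le\|\xi_t\|^2\le\frac14$, so $\zeta_t=\xi_t''$. Direct calculation gives

$$\nabla U(\xi)^\top(F\xi+\Gamma\xi'')=2\|\xi\|^2,\qquad|\nabla U(\xi)^\top\Gamma|\le10\|\xi\|.$$

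By convexity and (9),

$$U(\xi_{t+1})-U(\xi_t)\ge\mu\left(\tfrac1{16}-5\varepsilon\right)>0.$$

It follows that $U(\xi_t)\ge\frac18$ for all $t\ge T$.

If $x_t$ had a limit $x_\infty$, then $\xi_t\to(2\psi(x_\infty),0)$ and $\zeta_t\to0$. By (9), the limit of $U(\xi_t)$ would be at most $12\varepsilon^2<\frac18$. Hence $x_t$ has no limit, which contradicts convergence to $\bar x(o)$. ∎

Theorems 11(c) and 12(a) combine into an exact characterization.

**Corollary 13.** Let Assumptions 1 and 2 hold. Let $\mathcal E$ have finitely many components and lie in the interior of $\mathcal V$. The following are equivalent.

1. The proposer $\Pi$ is regular.
2. Algorithm 2 is robustly asymptotically stable for $\Pi$.
3. Some filter that is convergent for all regular proposers is robustly asymptotically stable for $\Pi$.

With quantitative hypotheses, the search also has an explicit rate.

**Corollary 14.** Let Assumptions 1 and 2 hold with $\bar z$ Lipschitz, $\beta_0(a,k)=Ca\lambda^k$ and $\gamma_0(a)=Ca$, where $\lambda\in(0,1)$. Let $\Pi$ be regular with $\mathcal E$ finite, and suppose

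$$\operatorname{dist}(v,\mathcal E)\le C\rho(v),\qquad\|\Pi(h)-\Pi(\tilde h)\|\le C\Big(\|x-\tilde x\|+\sum_{i\ge1}\lambda^i\|z^i-\tilde z^i\|\Big).$$

Take $\ell(t)=t+1$. There is $C'$ such that every trajectory with $t_2<\infty$ satisfies $\limsup_te_t\le C'\limsup_t\delta_t$. If also $\delta\equiv0$, then $e_t=O(\exp(-ct^{1/3}))$ for some $c>0$.

*Proof.* Here $j_n=j_0+n$, the map $\Phi$ is Lipschitz, and the reading error in (4) is $O(\lambda^k+\bar\delta)$. For $n\ge1$, let $a_n$ be $2^{-j_n}$ plus the largest $\delta_t$ in stages $n-1$ and $n$. Then $\varepsilon_{n-1}+\varepsilon_n=O(a_n)$.

Thus $c_n$ is within $O(a_n)$ of some $v\in\mathcal E$, and $\hat\rho=O(a_n)$ on the segment between them. For some multiple $\theta=O(a_n)$ of $2^{-j_n}$ with $\theta>\varepsilon_n$, the $\theta$-basin of $c_n$ therefore contains $v$. It lies in $\{\rho<\theta+\varepsilon_n\}$. If $a_n$ is below a fixed constant, the basin lies within $O(a_n)$ of $v$ and has the nonzero index of $v$.

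The whole stage then stays within $O(a_n)$ of $v$, and (2), applied to consecutive visits, gives $e_t=O(a_n)$. For larger $a_n$ this bound follows from $e_t\le D$. The first claim follows.

If $\delta\equiv0$, each late stage uses $O(1)$ thresholds and simplices, and so lasts $O(j_n^2)$ steps. Hence $s_n=O(n^3)$, while $e_t=O(2^{-n})$ in stage $n$. ∎

## 5. Example and filter design

### 5.1 Design from fixed-target filters

Assumption 2 follows from uniform fixed-target guarantees by moving an internal setpoint in small steps, as in reference governors (Garone et al., 2017).

**Proposition 15.** Let Assumption 1 hold. Suppose that for each $v\in\mathcal V$ there is a rule $\mathcal F_v$ that, once started in a set $\mathcal X_v\supseteq\mathcal B(\bar x(v),R)$, satisfies the constraints and (2) for the setpoint $v$ and all $s\le t$. Suppose that $R>0$ and the functions $\beta_1,\gamma_1$ in this estimate do not depend on $v$. Then Assumption 2 holds with $\mathcal X_0=\bigcup_v\mathcal X_v$.

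*Proof.* Choose $\eta>0$ such that $\|v-v'\|\le\eta$ implies $\|\bar x(v)-\bar x(v')\|\le R/2$. Keep an internal setpoint $\hat v$, initially with $x\in\mathcal X_{\hat v}$, and update it before each step as follows.

- If $\|x_t-\bar x(r_t)\|\le R$, set $\hat v=r_t$.
- Otherwise, if $\|x_t-\bar x(\hat v)\|\le R/2$, move $\hat v$ by $\eta$ toward $r_t$.

Apply $\mathcal F_{\hat v}$, restarting it when $\hat v$ changes. Every restart takes place in $\mathcal X_{\hat v}$, so the constraints hold.

Let the setpoint equal $v$ on $[s,t]$. If $\|x_s-\bar x(v)\|\le R$, then $\mathcal F_v$ is active throughout. If $\gamma_1(\|w\|_{[s,t]})>R/4$, we use the trivial bound $D$.

In the remaining case, choose $K\ge1$ with $\beta_1(D,K)\le R/4$. The internal setpoint advances at least once every $K$ steps, so it reaches $v$ within $K'=K(\lceil\sqrt m/\eta\rceil+1)$ steps. Let $\varphi$ decrease to zero, with $\varphi(k)\ge D$ for $k<K'$ and $\varphi(k)\ge\beta_1(D,k-K')$ otherwise. All cases are then covered by

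$$\beta_0(a,k)=\beta_1(a,k)+\frac aR\varphi(k),\qquad\gamma_0=\Big(1+\frac{4D}R\Big)\gamma_1.\qquad∎$$

For a linear plant $x^+=Ax+Bu+w$, the error $z-\bar z(v)$ has the same dynamics for every $v$. One filter for the origin, designed for the constraint set $\{z:z+\bar z(\mathcal V)\subseteq\mathcal Z\}$, then gives all $\mathcal F_v$ by translation, and uniformity is automatic.

The predictive filter of Didier et al. (2024) can be used here when its design assumptions hold for this set and $B$ has full column rank. Their main theorem gives constraint satisfaction and an estimate of the form (2) for the pair of state and warmstart. Their warmstart rule, applied at the first step as well, bounds the warmstart by a $\mathcal K_\infty$ function of the state. The input is a linear function of the state and its nominal successor, so (2) follows.

### 5.2 Lane keeping with an unknown driver

Consider the lateral model $x^+=x+u+w$ with

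$$|w|\le\tfrac14,\qquad\mathcal X_0=\mathcal X=[-\tfrac12,\tfrac32],\qquad|u|\le\tfrac32.$$

Take $\bar x(v)=v$, $\bar u=0$ and $M=1$. Let the setpoint filter apply the input closest to $p$ for which $x+u$ lies between $r$ and $(x+r)/2$. The constraints hold, and (2) holds with $\beta_0(a,k)=2^{1-k}a$ and $\gamma_0(a)=4a$.

A driver with preferred position $a\in(0,1)$, gain $k>0$ and reaction delay $\tau$ proposes $p_t=k(a-x_{t-\tau})$. The unfiltered loop is asymptotically stable only if $k<2\sin(\pi/(4\tau+2))$ (Levin and May, 1976). A filter with fixed target $v$ removes the oscillation, but without disturbances its intervention tends to $k|a-v|$. For every $a$, $k$ and $\tau$, Algorithm 2 makes the position $a$ robustly asymptotically stable, and its intervention vanishes with the disturbances. Corollary 14 applies.

A driver who accepts either of two lanes can be described by

$$p_t=-k(x_{t-\tau}-\tfrac14)(x_{t-\tau}-\vartheta)(x_{t-\tau}-\tfrac34).$$

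For $\frac14<\vartheta<\frac34$ the indices are $1,-1,1$, so the driver is regular. The middle equilibrium cannot be excluded as a limit. At rest there, the data coincide with those of $\Pi_\vartheta$, for which robust asymptotic stability forces the filter to stay.

For $\vartheta=\frac14$, the equilibrium $\frac14$ has index zero. Algorithm 2 still converges, but no filter that converges for all regular drivers is robustly asymptotically stable for this one.

## 6. Conclusion

A stability filter does not need to know the proposer's target. Under Assumptions 1 and 2, one filter is safe and convergent for all continuous proposers with fading memory. For finitely many components of equilibria, all interior, the fixed point index decides exactly when robust asymptotic stability is attainable as well. Suppressing all driver-induced oscillations rules out a bounded response time, although arbitrarily slow growth suffices for regular proposers.

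These results concern what is possible, and they do not bound the initial transient by a practical quantity. Faster searches for restricted classes of proposers remain open, as does the exact characterization for boundary equilibria or infinitely many components.
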